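# A Short Proof of Selection Consistency for Gradient Learning in Reproducing Kernel Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Lv and Wang (2016) select variables in nonparametric regression by fitting the gradient with a kernel expansion under a group Lasso penalty. Their main theorem says that the informative variables are recovered exactly with probability tending to one. This article gives a short, self-contained proof. The penalty absorbs the noise, and one spectral truncation of the kernel matrix supplies a good competitor. The argument stays on the sample and needs no auxiliary estimator, generalization bound or truncation of the responses. Their estimation bound follows with one more step. The original analysis tacitly assumes that the true gradient lies in the reproducing kernel Hilbert space. We show that some such condition is necessary, and prove selection consistency under a weaker one that holds automatically for the Gaussian kernel.

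**Keywords:** basic inequality, group Lasso, learning gradients, reproducing kernel Hilbert space (RKHS), selection consistency

## 1. Introduction

The partial derivatives of a regression function show which variables matter, whether or not the function is linear or additive. Variable selection can therefore be cast as the estimation of a sparse gradient.

Several kernel methods take this view. Mukherjee and Zhou (2006) estimate the gradient from a locally weighted pairwise loss, and Ye and Xie (2012) add a sparsity-inducing penalty on the RKHS norms. Yang, Lv and Wang (2016), hereafter YLW, penalize the expansion coefficients instead and obtain selection consistency. Their approach has been extended to quantile regression (He et al., 2018) and to classification (Kang and Shin, 2021). He et al. (2021) prove selection consistency for a different estimator, which thresholds the derivatives of a kernel ridge fit.

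The only earlier proof we know for the YLW estimator is the original one. It introduces an intermediate estimator, whose convergence is taken from three theorems of Mukherjee and Zhou (2006). It then truncates the responses, applies a uniform deviation bound, and converts population risk into gradient error through a comparison result of Ye and Xie (2012). A second deviation bound controls the score. Kang and Shin (2021) also work through an intermediate estimator.

In this article, we prove selection consistency without any of these steps. Let $Q$ be the empirical loss with the noise removed, and let $\tau$ be the bandwidth. The proof has three parts.

1. The noise enters the objective through one linear term, which the penalty dominates. Comparison with one explicit coefficient vector then gives $Q(\hat{\mathbf g})=o_p(\tau^{p+2})$.
2. By the Cauchy–Schwarz inequality, the score is then too small for a non-informative variable to be selected.
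3. Omitting an informative variable forces $Q(\hat{\mathbf g})$ to be at least of order $\tau^{p+2}$, as the design points in one small ball already show.

The individual tools are standard. Dominating the noise by the penalty is the basic inequality of Lasso theory (Bühlmann and van de Geer, 2011; Lounici et al., 2011). Spectral truncation comes from inverse problems (Engl et al., 1996; Bauer et al., 2007). The use of stationarity in part 2 follows Zou (2006) and YLW. The local moment bound in part 3 is a sample version of one in Ye and Xie (2012) and YLW. Our contribution is to show that these tools suffice. Beyond elementary probability and linear algebra, the proofs quote only McDiarmid's inequality.

Section 2 recalls the estimator, and Section 3 states the results. Section 4 shows by example that two qualifications implicit in the original analysis cannot be removed. Section 5 concludes, and the Appendix contains the proofs.

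## 2. Model-free variable selection

### 2.1 Preambles

Let $(\mathbf x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\mathbf x,y)$, where
$$y=f^*(\mathbf x)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\qquad \operatorname{Var}(\epsilon\mid\mathbf x)=\sigma^2 .$$
The distribution $\rho$ of $\mathbf x$ has support $\mathcal X\subset\mathbb R^p$, with $p$ fixed. The function $f^*$ is twice differentiable everywhere, and $\mathbf g^*=\nabla f^*$. Let $w(\mathbf x,\mathbf u)=\exp(-\|\mathbf x-\mathbf u\|_2^2/\tau_n^2)$, and let $(\mathbf u,v)$ be an independent copy of $(\mathbf x,y)$. The error of a candidate gradient $\mathbf g$ is
$$
\begin{aligned}
\mathcal E(\mathbf g)&=E\,w(\mathbf x,\mathbf u)\big(y-v-\mathbf g(\mathbf x)^T(\mathbf x-\mathbf u)\big)^2\\
&=2\sigma_s^2+E\,w(\mathbf x,\mathbf u)\big(f^*(\mathbf x)-f^*(\mathbf u)-\mathbf g(\mathbf x)^T(\mathbf x-\mathbf u)\big)^2,
\end{aligned}\tag{1}
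$$
where $\sigma_s^2=\sigma^2E\,w(\mathbf x,\mathbf u)$.

### 2.2 Coefficient-based formulation

Let $K$ be a measurable positive semi-definite kernel with separable RKHS $\mathcal H_K$. Write $K_{\mathbf x}=K(\cdot,\mathbf x)$, $\mathbf K=(K(\mathbf x_i,\mathbf x_j))_{n\times n}$, $w_{ij}=w(\mathbf x_i,\mathbf x_j)$ and $\mathbf d_{ij}=\mathbf x_i-\mathbf x_j$. The symbol $\operatorname{Av}$ denotes the average over the $n(n-1)$ ordered pairs $i\ne j$.

For $\boldsymbol\alpha=(\boldsymbol\alpha^{(1)},\ldots,\boldsymbol\alpha^{(p)})\in(\mathbb R^n)^p$, let $\mathbf g_{\boldsymbol\alpha}$ have $l$-th component $\sum_t\alpha_t^{(l)}K_{\mathbf x_t}$. Define
$$
\mathcal E_{\mathbf z}(\mathbf g)=\operatorname{Av}w_{ij}\big(y_i-y_j-\mathbf g(\mathbf x_i)^T\mathbf d_{ij}\big)^2,\qquad
J(\boldsymbol\alpha)=\lambda_n\sum_{l=1}^p\pi_l\|\boldsymbol\alpha^{(l)}\|_2 .
$$
The estimator is $\hat{\mathbf g}=\mathbf g_{\hat{\boldsymbol\alpha}}$, where $\hat{\boldsymbol\alpha}$ is any minimizer of
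$$\mathcal E_{\mathbf z}(\mathbf g_{\boldsymbol\alpha})+J(\boldsymbol\alpha).\tag{2}$$
The selected set is $\widehat{\mathcal A}=\{l:\hat{\boldsymbol\alpha}^{(l)}\neq0\}$.

## 3. Asymptotic theory

Let $\mathcal A^*=\{1,\ldots,p_0\}$ index the informative variables. The first four assumptions are those of YLW.

**Assumption A1.** The set $\mathcal X$ is compact and non-degenerate, $\|\nabla^2f^*\|_2\le c_1$ everywhere, and $\sup_{\mathbf x}K(\mathbf x,\mathbf x)=1$. Moreover, $\|\mathbf K\|_2=O(n^\psi)$ for some $\psi\in[0,1]$.

**Assumption A2.** The distribution $\rho$ has a density $q$ with $|q(\mathbf x)-q(\mathbf u)|\le c_2\|\mathbf x-\mathbf u\|_2^\theta$ on $\mathcal X$, for some $\theta>0$.

**Assumption A3.** The weights satisfy $0<c_4\le\lim_n\min_{l\le p}\pi_l\le\lim_n\max_{l\le p_0}\pi_l\le c_5$ and $n^{-1/2}\lambda_n\min_{l>p_0}\pi_l\to\infty$.

**Assumption A4.** If $l>p_0$, then $g_l^*=0$ on $\mathcal X$. If $l\le p_0$, then $\int_{\mathcal X\setminus\mathcal X_t}|g_l^*|\,d\rho>0$ for some $t>0$, where $\mathcal X_t$ is the set of points of $\mathcal X$ at distance less than $t$ from its boundary.

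None of these assumptions relates $K$ to $\mathbf g^*$, and Example 1 below shows that both theorems of YLW fail without such a relation. Their proofs take $\mathbf g^*\in\mathcal H_K^p$: the norms $\|g_l^*\|_K$ enter their Proposition 4 and Lemma 6. We keep that condition for estimation. For selection, the following weaker one is enough.

**Assumption A5.** Each $g_l^*$ lies in the closure of $\mathcal H_K$ in $L^2(\rho)$.

The RKHS of the Gaussian kernel, which YLW use in their experiments, is dense in $C(\mathcal X)$ (Steinwart, 2001). For that kernel, Assumption A5 is no restriction.

The weights may depend on the data. From Assumption A3 and the eigenvalue condition we use only that, for some constant $c_3$, the event
$$
\Omega_0=\Big\{\|\mathbf K\|_2\le c_3n^\psi,\ \ \min_{l\le p}\pi_l\ge \frac{c_4}{2},\ \ \max_{l\le p_0}\pi_l\le2c_5,\ \ \min_{l>p_0}\lambda_n\pi_l\ge\sqrt n\Big\}
$$
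has probability tending to one. If the weights are nonrandom and $\psi=1$, then $\Omega_0$ holds surely for large $n$, because $\|\mathbf K\|_2\le\operatorname{tr}\mathbf K\le n$.

**Theorem 1** *Suppose Assumptions A1–A4 hold and $\mathbf g^*\in\mathcal H_K^p$. There is a constant $c_6$ such that, for every $\delta\in(0,1)$ and all $n\ge n_0(\delta)$, with probability at least $1-\delta$,*
$$
\mathcal E(\hat{\mathbf g})-2\sigma_s^2\le c_6\sqrt{\log(4/\delta)}\Big(n^{-1/4}+n^{\frac{2\psi-1}{2}}\lambda_n^{-2}+\tau_n^{p+4}+n^{-1/2}\lambda_n\tau_n^{-1}\Big).\tag{3}
$$
*The bound remains true if its last term is replaced by*
$$n^{-\frac1{2(p+2)}}+n^{-\left(1-\frac1{2(p+2)}\right)}\lambda_n^2\tau_n^{-4}.\tag{4}$$

The version with (4) is Theorem 2 of YLW. The restriction to large $n$ is not printed there, but their proof also discards events whose probability depends on $n$ and not on $\delta$. Example 2 shows that the restriction is needed.

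**Theorem 2** *Suppose Assumptions A1–A5 hold, and take*
$$\lambda_n=n^{\frac{2\psi-1}{4}+\frac1{4(p+2)}},\qquad\tau_n=n^{-\frac{\theta}{4p(p+2)(p+4+3\theta)}}.\tag{5}$$
*Then $P(\widehat{\mathcal A}\ne\mathcal A^*)\le P(\Omega_0^c)+O(n^{-1/2})$. In particular, $P(\widehat{\mathcal A}=\mathcal A^*)\to1$.*

Theorem 2 contains the main result of YLW, their Theorem 3, with the same tuning parameters and with only a finite noise variance. The term $O(n^{-1/2})$ improves on the $O(n^{-1/4})$ mentioned after their theorem. The proof does not use Theorem 1.

## 4. Examples

In both examples, $p=p_0=1$, $x$ is uniform on $[-1,1]$, and the noise is standard normal and independent of $x$. Take $K\equiv1$ and $\pi_1=\psi=\theta=1$, so that (5) gives $\lambda_n=n^{1/3}$ and $\tau_n=n^{-1/96}$.

Here $g_{\boldsymbol\alpha}$ is the constant $\beta=\sum_t\alpha_t$, and the least penalty for a given $\beta$ is $n^{-1/6}|\beta|$. With $S=\operatorname{Av}w_{ij}(y_i-y_j)d_{ij}$ and $V=\operatorname{Av}w_{ij}d_{ij}^2$, the estimator is therefore
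$$\hat\beta=\operatorname{sign}(S)\,\big(|S|-n^{-1/6}/2\big)_+/V .$$

*Example 1:* Let $f^*(x)=x^2$. Assumptions A1–A4 hold, but A5 fails. By symmetry $ES=0$. Also $\operatorname{Var}S=O(1/n)$, since $S$ is a U-statistic whose kernel has bounded second moment. Hence $P(\hat\beta=0)\to1$, and the informative variable is missed. Moreover, $\mathcal E(0)-2\sigma_s^2$ has exact order $\tau_n^3$, while both bounds in Theorem 1 are $O(\tau_n^5)$. So A1–A4 alone imply neither conclusion.

*Example 2:* Let $f^*(x)=x$, so that $g^*\in\mathcal H_K$, and fix $n\ge 2$. Given the design, $S$ is Gaussian with bounded mean and almost surely positive variance, and $V$ is bounded. Thus $\mathcal E(\hat g)-2\sigma_s^2=(\hat\beta-1)^2EV$ exceeds any $s>0$ with probability at least $ce^{-Cs}$, where $c,C>0$ depend on $n$. When $s$ is a fixed multiple of $\sqrt{\log(4/\delta)}$, this probability exceeds $\delta$ for small $\delta$. So neither bound in Theorem 1 can hold for all $\delta$ at a fixed $n$.

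## 5. Summary

Selection consistency of the coefficient-based gradient estimator follows from one inequality for the noise-free empirical loss, Proposition 5 below. Control of the population risk is needed only for the estimation bound. There it comes from the concentration of a single operator, because the loss is quadratic. As in YLW, the dimension is fixed and the behavior of the adaptive weights is assumed.

## Appendix A. Technical proofs

Write $\lambda=\lambda_n$, $\tau=\tau_n$, $D=\operatorname{diam}\mathcal X$, and
$$\eta=n^{-1/4},\qquad \kappa=n^{(2\psi-1)/4}/\lambda .$$
Let $\|\cdot\|_K$ be the Hilbert norm of $\mathcal H_K^p$, and put $\|\mathbf g\|_n^2=n^{-1}\sum_i\|\mathbf g(\mathbf x_i)\|_2^2$ and $\|\mathbf g\|_\rho^2=\int\|\mathbf g\|_2^2\,d\rho$.

Throughout, $\mathbf h\in\mathcal H_K^p$ is a fixed function with $h_l=0$ for $l>p_0$. It will be $\mathbf g^*$ or an approximation to it. The positive constants $c,C$ may change from line to line and do not depend on $n,\lambda,\tau,\delta$ or $\mathbf h$. The constants $c_{\mathbf h},C_{\mathbf h}$, and those in $O(\cdot)$, may depend on $\mathbf h$.

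Define the noise-free loss and the noise term by
$$
Q(\mathbf g)=\operatorname{Av}w_{ij}\big(f^*(\mathbf x_i)-f^*(\mathbf x_j)-\mathbf g(\mathbf x_i)^T\mathbf d_{ij}\big)^2,\qquad
\boldsymbol\xi=\operatorname{Av}w_{ij}(\epsilon_i-\epsilon_j)\mathbf d_{ij}K_{\mathbf x_i}\in\mathcal H_K^p .
$$
Expanding the square gives, for $\mathbf g\in\mathcal H_K^p$,
$$\mathcal E_{\mathbf z}(\mathbf g)=Q(\mathbf g)-2\langle\boldsymbol\xi,\mathbf g\rangle_K+\text{terms free of }\mathbf g.\tag{6}$$

Next, let $\mathbf M_i=(n-1)^{-1}\sum_{j\ne i}w_{ij}\mathbf d_{ij}\mathbf d_{ij}^T$, and define the seminorm
$$\|\mathbf g\|_w^2=\operatorname{Av}w_{ij}\big(\mathbf g(\mathbf x_i)^T\mathbf d_{ij}\big)^2=\frac1n\sum_{i=1}^n\mathbf g(\mathbf x_i)^T\mathbf M_i\,\mathbf g(\mathbf x_i).$$
The residuals in $Q(\mathbf g)$ and $Q(\mathbf g^*)$ differ by $(\mathbf g-\mathbf g^*)(\mathbf x_i)^T\mathbf d_{ij}$, so
$$Q(\mathbf g)\le2\|\mathbf g-\mathbf g^*\|_w^2+2Q(\mathbf g^*),\qquad\|\mathbf g-\mathbf g^*\|_w^2\le2Q(\mathbf g)+2Q(\mathbf g^*).\tag{7}$$

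**Lemma 3** *(McDiarmid, 1989) Let $F$ be a real function of $m$ independent random variables that changes by at most $b/m$ when any one of them is changed. Then $P(|F-EF|\ge s)\le2\exp(-2ms^2/b^2)$ for every $s>0$.*

**Lemma 4** *Under Assumptions A1 and A2, the following hold on an event $\Omega_1$ of probability $1-O(n^{-1/2})$:*

*(a) $\|\boldsymbol\xi\|_K\le\eta$;*

*(b) $Q(\mathbf g^*)\le C\tau^{p+4}+\eta$ and $\|\mathbf h-\mathbf g^*\|_n^2\le\|\mathbf h-\mathbf g^*\|_\rho^2+\eta$;*

*(c) $\|\mathbf M_i-E(\mathbf M_i\mid\mathbf x_i)\|_2\le\eta$ and $\|\mathbf M_i\|_2\le C\tau^{p+2}+\eta$ for all $i$.*

**Proof of Lemma 4:** We can write $\boldsymbol\xi=\sum_k\epsilon_k\mathbf v_k$, where $\mathbf v_k$ depends only on the design and $\|\mathbf v_k\|_K\le2D/n$. Hence $E\|\boldsymbol\xi\|_K^2\le4D^2\sigma^2/n$, and Markov's inequality gives (a) with probability $1-O(n^{-1/2})$.

The density $q$ is bounded, so a change of variables gives $\int w(\mathbf x,\mathbf u)\|\mathbf x-\mathbf u\|_2^k\,d\rho(\mathbf u)\le C\tau^{p+k}$ for $k=2,4$. Thus $\|E(\mathbf M_i\mid\mathbf x_i)\|_2\le C\tau^{p+2}$. By Taylor's theorem, the residuals in $Q(\mathbf g^*)$ are at most $c_1\|\mathbf d_{ij}\|_2^2$ in absolute value, so also $EQ(\mathbf g^*)\le C\tau^{p+4}$.

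Now consider $Q(\mathbf g^*)$, $\|\mathbf h-\mathbf g^*\|_n^2$ and, conditionally on $\mathbf x_i$, the entries of each $\mathbf M_i$. Each of these $np^2+2$ quantities changes by at most $C_{\mathbf h}/n$ when one design point is changed. By Lemma 3 and a union bound, all are within $\eta/p$ of their respective means, except with probability $O(ne^{-c_{\mathbf h}\sqrt n})$. This gives (b) and (c). ■

**Proposition 5** *Under Assumptions A1–A4, there is a constant $C_0$ such that, on $\Omega_0\cap\Omega_1$,*
$$
Q(\hat{\mathbf g})+(1-C_0\kappa)J(\hat{\boldsymbol\alpha})\le C\tau^{p+2}\|\mathbf h-\mathbf g^*\|_\rho^2+C_{\mathbf h}\Big(\eta+\tau^{p+4}+\frac{\lambda}{\sqrt n\,\tau}\Big).
$$

**Proof of Proposition 5:** We first construct a competitor $\mathbf a$. Set $\mathbf a^{(l)}=0$ for $l>p_0$. For $l\le p_0$, let $\sum_tb_tK_{\mathbf x_t}$ be the orthogonal projection of $h_l$ onto the span of the $K_{\mathbf x_t}$. Then $(h_l(\mathbf x_i))_{i}=\mathbf K\mathbf b$ and $\mathbf b^T\mathbf K\mathbf b\le\|h_l\|_K^2$. Let $\mathbf a^{(l)}$ be the projection of $\mathbf b$ onto the eigenspaces of $\mathbf K$ with eigenvalue greater than $n\tau^2$. Expanding in an eigenbasis shows that each of
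$$
(\mathbf a^{(l)})^T\mathbf K\mathbf a^{(l)},\qquad n\tau^2\|\mathbf a^{(l)}\|_2^2,\qquad\frac{\|\mathbf K(\mathbf b-\mathbf a^{(l)})\|_2^2}{n\tau^2}
$$
is at most $\mathbf b^T\mathbf K\mathbf b$. Therefore
$$
\|\mathbf g_{\mathbf a}\|_K\le\|\mathbf h\|_K,\qquad J(\mathbf a)\le\frac{C\lambda\|\mathbf h\|_K}{\sqrt n\,\tau},\qquad\|\mathbf g_{\mathbf a}-\mathbf h\|_n\le\tau\|\mathbf h\|_K.\tag{8}
$$
By (7), (8) and Lemma 4,
$$
\begin{aligned}
Q(\mathbf g_{\mathbf a})&\le C(\tau^{p+2}+\eta)\big(\tau^2\|\mathbf h\|_K^2+\|\mathbf h-\mathbf g^*\|_\rho^2+\eta\big)+C(\tau^{p+4}+\eta)\\
&\le C\tau^{p+2}\|\mathbf h-\mathbf g^*\|_\rho^2+C_{\mathbf h}(\eta+\tau^{p+4}),
\end{aligned}\tag{9}
$$
where we used $\eta\tau^k\le\eta+\tau^{p+4}$ for $0\le k\le p+4$.

Next, on $\Omega_0$ the penalty controls the RKHS norm:
$$
2\eta\|\hat{\mathbf g}\|_K\le2\eta\,(c_3n^\psi)^{1/2}\sum_{l=1}^p\|\hat{\boldsymbol\alpha}^{(l)}\|_2\le C_0\kappa J(\hat{\boldsymbol\alpha}),\qquad C_0=4\sqrt{c_3}/c_4.\tag{10}
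$$
Finally, since $\hat{\boldsymbol\alpha}$ minimizes (2), identity (6) and Lemma 4(a) give
$$Q(\hat{\mathbf g})+J(\hat{\boldsymbol\alpha})\le Q(\mathbf g_{\mathbf a})+J(\mathbf a)+2\eta\|\mathbf g_{\mathbf a}\|_K+2\eta\|\hat{\mathbf g}\|_K .$$
Substituting (8)–(10) completes the proof. ■

For Theorem 1 alone, we must pass from $Q$ to the population error. We use operator concentration, in the manner of Mukherjee and Zhou (2006) and Smale and Zhou (2007).

**Proof of Theorem 1:** Take $\mathbf h=\mathbf g^*$. Comparing with $\boldsymbol\alpha=0$ gives $J(\hat{\boldsymbol\alpha})\le\mathcal E_{\mathbf z}(0)\le4n^{-1}\sum_iy_i^2$. By the law of large numbers, for $n\ge n_0(\delta)$ the events $\Omega_0$, $\Omega_1$ and $\{J(\hat{\boldsymbol\alpha})\le4Ey^2+1\}$ hold together with probability at least $1-\delta/2$. Since $C_0\kappa-1\le C_0^2\kappa^2$, Proposition 5 and (10) then yield
$$
Q(\hat{\mathbf g})\le C\Big(\eta+\kappa^2+\tau^{p+4}+\frac{\lambda}{\sqrt n\,\tau}\Big),\qquad\|\hat{\mathbf g}\|_K^2\le C\kappa^2\sqrt n.\tag{11}
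$$

In the Hilbert space $\mathbb R\oplus\mathcal H_K^p$, consider the uniformly bounded vectors
$$\phi_{ij}=\sqrt{w_{ij}}\,\big(f^*(\mathbf x_i)-f^*(\mathbf x_j),\,-\mathbf d_{ij}K_{\mathbf x_i}\big).$$
Let $T=\operatorname{Av}\phi_{ij}\otimes\phi_{ij}$, and let $\Delta$ be the Hilbert–Schmidt norm of $T-ET$. The quadratic form of $T$ at $(1,\mathbf g)$ is $Q(\mathbf g)$, and by (1) that of $ET$ is $\mathcal E(\mathbf g)-2\sigma_s^2$. Hence
$$\mathcal E(\hat{\mathbf g})-2\sigma_s^2\le Q(\hat{\mathbf g})+\Delta\,(1+\|\hat{\mathbf g}\|_K^2).\tag{12}$$

Centered summands of $T$ with disjoint index pairs are independent, and only $O(n^3)$ pairs of index pairs overlap. So $E\Delta^2\le C/n$. Changing one design point changes $\Delta$ by at most $C/n$, and Lemma 3 gives $\Delta\le C\sqrt{\log(4/\delta)/n}$ with probability at least $1-\delta/2$. Together with (11) and (12), this proves (3).

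For the version with (4), put $s=n^{-1/(2(p+2))}\le1$. The arithmetic–geometric mean inequality gives
$$\frac{\lambda}{\sqrt n\,\tau}\le s\tau^2+\frac{\lambda^2}{ns\tau^4}\le s+\tau^{p+4}+\frac{\lambda^2}{ns\tau^4},$$
so it suffices to enlarge $c_6$. ■

**Proof of Theorem 2:** Under (5), we have $\kappa=n^{-1/(4(p+2))}\to0$, $\lambda\le n^{1/3}$, and $n^{-1/(12(p+2))}\le\tau\to0$. In particular,
$$\max(\eta,\lambda/\sqrt n)\le n^{-1/6}\le\tau^{2(p+2)}\le\tau^{p+5}.$$
Fix $\varepsilon>0$, to be chosen below. By Assumptions A4 and A5, we may take $\mathbf h$ with $\|\mathbf h-\mathbf g^*\|_\rho^2\le\varepsilon$. For large $n$, Proposition 5 gives $Q(\hat{\mathbf g})\le C\varepsilon\tau^{p+2}+C_{\mathbf h}\tau^{p+4}$. Using also (7) and Lemma 4(b), we obtain, on $\Omega_0\cap\Omega_1$ and for all large $n$,
$$Q(\hat{\mathbf g})+\|\hat{\mathbf g}-\mathbf g^*\|_w^2\le C\varepsilon\tau^{p+2},\tag{13}$$
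where $C$ does not depend on $\varepsilon$.

First, let $l>p_0$. Since $w_{ij}\le1$ and $|K|\le1$, identity (6) and the Cauchy–Schwarz inequality bound every partial derivative of $\boldsymbol\alpha\mapsto\mathcal E_{\mathbf z}(\mathbf g_{\boldsymbol\alpha})$ at $\hat{\boldsymbol\alpha}$ by $2D\sqrt{Q(\hat{\mathbf g})}+2\eta$ in absolute value. If $\hat{\boldsymbol\alpha}^{(l)}\ne0$, stationarity in the $l$-th block and (13) give
$$
\lambda\pi_l=\big\|\nabla_{\boldsymbol\alpha^{(l)}}\mathcal E_{\mathbf z}(\mathbf g_{\hat{\boldsymbol\alpha}})\big\|_2\le2\sqrt n\Big(D\sqrt{Q(\hat{\mathbf g})}+\eta\Big)<\sqrt n
$$
for large $n$. This is impossible on $\Omega_0$, so $\hat{\boldsymbol\alpha}^{(l)}=0$.

Next, let $l\le p_0$. By Assumption A4, $q|g_l^*|$ is positive at some interior point of $\mathcal X$. By continuity, there are $r,b>0$ and a ball of radius $2r$ inside $\mathcal X$ on which $q\ge b$ and $|g_l^*|\ge b$. Let $B_l$ be the concentric ball of radius $r$. For $\mathbf x_i\in B_l$, $\tau<r$ and any unit vector $\mathbf v$, Lemma 4(c) gives
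$$
\mathbf v^T\mathbf M_i\mathbf v\ge\frac be\int_{\|\mathbf s\|_2\le\tau}(\mathbf v^T\mathbf s)^2\,d\mathbf s-\eta\ge c\,\tau^{p+2}
$$
for large $n$. By Chebyshev's inequality, $B_l$ contains at least $n\rho(B_l)/2$ design points, except with probability $O(1/n)$. Outside that exceptional event, $\hat{\boldsymbol\alpha}^{(l)}=0$ would imply
$$
\|\hat{\mathbf g}-\mathbf g^*\|_w^2\ge\frac1n\sum_{i:\,\mathbf x_i\in B_l}c\,\tau^{p+2}g_l^*(\mathbf x_i)^2\ge\tfrac12\,c\,b^2\rho(B_l)\,\tau^{p+2},
$$
because every $\mathbf M_i$ is positive semi-definite. The coefficient of $\tau^{p+2}$ on the right is positive and does not depend on $\varepsilon$. Choose $\varepsilon$ so small that this contradicts (13) for every $l\le p_0$.

Thus, for large $n$, we have $\widehat{\mathcal A}=\mathcal A^*$ outside an event of probability at most $P(\Omega_0^c)+O(n^{-1/2})$. ■
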